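\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newcommand{\lm}{\lambda}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\tlq}{\tilde q}
\newcommand{\tlr}{\tilde r}
\newcommand{\tla}{\tilde a}

\title{The Risk-Sensitive Multi-Armed Bandit,\\ with Combinatorial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A decision maker with linear or exponential utility plays several Markov chains and must bring a feasible set of them to completion, for instance $m$ out of $K$, or a spanning tree. It is shown that an index rule is optimal for every matroid constraint and, more generally, for every gross substitutes valuation of the completed set. For every other valuation, no rule that relies on the indices alone is always optimal. The indices do not depend on the constraint and are found in cubic time. The optimal expected utility is a partition function, which has an approximation scheme in the risk-seeking case and includes the ferromagnetic Potts model in the risk-averse case. The later sections solve the $m$-out-of-$K$ testing problem for arbitrary Markov tests and carry the guarantees of greedy algorithms over to certainty equivalents.
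\end{abstract}

\section{Introduction}

In the \emph{multi-armed bandit}, a decision maker repeatedly chooses one of several Markov chains (bandits), moves it one step, and collects a payoff. The other chains stand still. Gittins and Jones \cite{GJ} found that each state can be given an \emph{index}, computed from its own bandit, so that playing a bandit of largest index maximizes expected discounted income. Their theorem has since been extended in two directions.

The first direction is risk. Denardo, Park and Rothblum \cite{DPR} proved an index theorem for exponential utility, in a model where all play ends as soon as one bandit terminates. A related multiplicative model is due to Nash \cite{Nash}. Denardo, Feinberg and Rothblum \cite{DFR} recast the computations as row operations and added constraints on expected rewards. Their key result \cite[Proposition 5.1]{DFR} rests on an intricate interchange argument, and they note the lack of a simple proof. They also note that the data produced by their row operations lack a simple interpretation when utility is exponential.

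The second direction is combinatorial. In the search models of Weitzman \cite{Wei} and of Dumitriu, Tetali and Winkler \cite{DTW}, one project is to be completed. Kleinberg, Waggoner and Weyl \cite{KWW}, Singla \cite{Sin}, and Gupta, Jiang, Scully and Singla \cite{GJSS} allow a set of projects to be completed. The last of these papers proves an index theorem for Markov chains under any matroid constraint, which is described in \cite{BLW} as the most general case known to have an efficient optimal algorithm. All of this work uses linear utility. It charges expected costs to individual bandits and adds up the charges, a step that has no direct counterpart when utility is not additive.

The present paper proves an index theorem that covers both directions at once, and it determines the constraints for which that theorem holds.
\begin{itemize}
\item Suppose the completed set is valued by a gross substitutes function. Treat the current indices as sure payoffs, find a best set, and play \emph{any} open bandit in it. This is optimal for risk-averse, risk-neutral and risk-seeking utility (Proposition \ref{main}).
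\item For every other valuation, the indices do not suffice to play optimally (Proposition \ref{converse}).
\item The optimal expected utility has an explicit formula. It can be approximated in polynomial time for a risk seeker, but doing so is \#BIS-hard for a risk averter (Section 6).
\item When each bandit ends in a verdict and $m$ positive verdicts are decisive, one stationary rule maximizes two criteria that have different transition rates (Proposition \ref{committee}).
\item Approximation guarantees of greedy algorithms carry over to certainty equivalents (Proposition \ref{greedy}).
\end{itemize}
To our knowledge, the first result is new under exponential utility even when two of three bandits must be completed, and the second and fourth are new even under linear utility. Constraints on several unrelated exponential utilities, the roadblock of \cite[Section 7.7]{DFR}, are not resolved here.

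The method rests on one observation. When the row operations of \cite{DFR} are performed in order of index, the transition rates they produce are \emph{probabilities}, although the original rates are not. These probabilities replace each bandit by a random sure payoff, which is inserted into a value function modeled on that of Whittle \cite{Whi}. With linear utility, this random payoff is Weber's prevailing charge \cite{Web}, its use in combinatorial problems is developed in \cite{KWW,GJSS,CCHS,ST}, and the optimality of a greedy rule follows from \cite{GJSS}. With exponential utility it is not the prevailing charge, because its law is a different one.

\section{The model}

There are $K$ bandits, with disjoint finite state sets $N_1,\dots,N_K$. When bandit $k$ is played in state $i$, it moves to $j\in N_k\cup\{0\}$ with probability $p(i,j)$ and earns the payoff $x(i,j)$, which may have either sign. Transition to $0$ \emph{completes} that bandit. A bandit that has not been completed is \emph{open}.

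A \emph{valuation} $g$ assigns to each set of bandits a number or $-\infty$. A set is \emph{feasible} if its value is finite, and at least one set is assumed to be feasible. A \emph{position} $(S,s)$ lists the set $S$ of completed bandits, which is contained in a feasible set, and the state $s_k$ of each open bandit. Two kinds of action are available:
\begin{itemize}
\item Play an open bandit $k$, provided $S\cup\{k\}$ is contained in a feasible set.
\item Stop and earn $g(S)$, provided $S$ is feasible.
\end{itemize}
Policies may randomize and may depend on the history. The sum of all payoffs, including $g(S)$, is denoted $X$. In the model of \cite{DPR,DFR}, $g$ equals $0$ on singletons and $-\infty$ elsewhere. A prize that may be declined is modeled by a state whose play yields that prize and completes the bandit.

\subsection{Utility}

The goal is to maximize $\E\,u(X)$, where
\[
u(x)=(1-e^{-\lm x})/\lm \quad\mbox{if } \lm\ne0, \qquad u(x)=x\quad\mbox{if }\lm=0 .
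\]
The decision maker is risk-averse if $\lm>0$ and risk-seeking if $\lm<0$. The \emph{certainty equivalent} of $X$ is $\CE(X)=u^{-1}(\E\,u(X))$. Write $x\oplus v=u(x)+e^{-\lm x}v$. This is an increasing affine function of $v$, and
\begin{equation}\label{shift}
x\oplus u(y)=u(x+y),\qquad x\oplus(y\oplus v)=y\oplus(x\oplus v).
\end{equation}
For $i\in N_k$, define the \emph{reward} and the \emph{transition rates} by
\[
r(i)=\sum_{j\in N_k\cup\{0\}}p(i,j)\,u(x(i,j)),\qquad q(i,j)=p(i,j)\,e^{-\lm x(i,j)} .
\]
Let $\Phi$ be a function on positions, and let $\Phi_j$ be its value at the position reached from $(S,s)$ when bandit $k$ moves to $j$. The \emph{local utility} of playing $k$ is
\begin{equation}\label{local}
h(S,s,k,\Phi)=\sum_{j\in N_k\cup\{0\}}p(s_k,j)\,[\,x(s_k,j)\oplus\Phi_j\,].
\end{equation}

\subsection{Two hypotheses}

Let $p^k$ and $q^k$ be the restrictions of $p$ and $q$ to $N_k\times N_k$. A matrix is \emph{transient} if its powers tend to zero.

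\medskip\noindent
{\bf Hypothesis T.} The matrices $p^k$ and $q^k$ are transient for each $k$.

\medskip\noindent
{\bf Hypothesis F.} For all sufficiently large $M$, each $k$ and each $i\in N_k$,
\[
r(i)+\sum_{j\in N_k}q(i,j)\,u(M)\le u(M).
\]

Hypothesis T keeps expected utilities finite, as in \cite{DFR}. Hypothesis F keeps the indices finite. It holds for every $\lm$ if $x(i,j)\le0$ whenever $j\neq0$, which is the case in the search models cited above. It also holds if $\lm\ge0$ and each $p(i,0)$ is positive, which is the case in the discounted model. Both hypotheses are in force through Section 8. In Section 9, Hypothesis F is dropped for $\lm\ge0$.

\subsection{Substitutes}

For $y\in\mathbb R^K$, define
\[
G_S(y)=\max_{T\supseteq S}\Big\{g(T)+\sum_{k\in T\setminus S}y_k\Big\},\qquad G=G_\emptyset .
\]
A maximizer is a \emph{best superset} of $S$ at $y$, or a \emph{best set} if $S=\emptyset$. The valuation has the \emph{substitutes property} if the following holds: whenever $k$ belongs to a best set at $y$, and $y'\le y$ has $y'_k=y_k$, bandit $k$ belongs to a best set at $y'$. The same statement then holds for best supersets of $S$, as is seen by giving the members of $S$ a very large weight in both $y$ and $y'$.

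This is the gross substitutes condition of Kelso and Crawford \cite{KC}. It is equivalent to submodularity of $G$ and to M$^\natural$-concavity of $g$, and it allows a best set to be found in polynomial time; see \cite{Mur,Mur16}. For an example, let $g$ equal $0$ on the bases of a matroid and $-\infty$ elsewhere. Then $k$ is in a best set if and only if it is not spanned by the elements of strictly larger weight, and the property is evident. Other examples are the independent sets of a matroid, concave functions of $|S|$, and the value of an optimal assignment of the members of $S$ to tasks.

\subsection{A sequential decision process}

The verification argument that follows is standard (cf.\ Veinott \cite{Vei}). Its product-form bound is borrowed from \cite{DPR,DFR}.

\begin{prop}\label{verify}
Suppose that $\Phi(S,s)\ge u(g(S))$ whenever stopping is allowed and that $\Phi(S,s)\ge h(S,s,k,\Phi)$ whenever $k$ may be played. Then no policy has expected utility above $\Phi$. A policy that only takes actions whose inequality is tight has expected utility $\Phi$.
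\end{prop}

\begin{proof}
Each $p^k$ is transient, so every policy stops with probability one. Put $\xi=(I-q^k)^{-1}\mathbf 1$ on $N_k$, and choose $\xi(0)>0$ so that $q(i,0)\xi(0)\le\frac12$ for all $i$. Then
\[
\sum_{j\in N_k\cup\{0\}}q(i,j)\xi(j)\le\xi(i)-\tfrac12\le\gamma\,\xi(i)
\]
for some $\gamma<1$. Let $X_t$ be the payoff from the first $t$ plays. Each play multiplies the expectation of $e^{-\lm X_t}\prod_k\xi(s_k)$ by at most $\gamma$, where $s_k=0$ for a completed bandit. Hence $\E[e^{-\lm X_t};\mbox{ at least $t$ plays occur}]=O(\gamma^t)$.

By (\ref{shift}), $u(X)$ is the sum over all actions of $e^{-\lm X_t}u(x)$, where $x$ is the payoff of the action and $t$ is the number of earlier plays. The bound just obtained makes this sum absolutely integrable. Apply the assumed inequalities $t$ times and let $t\to\infty$. The remainder is $O(\gamma^t)$, and both claims follow.
\end{proof}

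\section{Indices and finalized data}

This section concerns a single bandit $k$.

\subsection{Retirement}

Suppose that, at any time before completion, one may retire with payoff $M$. The optimal expected utility $\phi(\cdot,M)$ is the unique solution of $\phi(0,M)=0$ and
\begin{equation}\label{retire}
\phi(i,M)=\max\{u(M),\,\bar\phi(i,M)\},\qquad
\bar\phi(i,M)=r(i)+\sum_{j\in N_k}q(i,j)\,\phi(j,M).
\end{equation}
As a function of $u(M)$, the number $\phi(i,M)$ is the maximum of finitely many nondecreasing affine functions, one for each set of states at which to retire. So $\phi(i,M)-u(M)$ is convex in $u(M)$ and nonnegative. It vanishes for large $M$, by Hypothesis F. It is positive when $M$ is below the certainty equivalent of playing to completion. Its zeros therefore form an interval $[\sigma(i),\infty)$, and $\sigma(i)$ is called the \emph{index} of $i$. By continuity,
\begin{equation}\label{play}
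\phi(i,M)=\bar\phi(i,M)\qquad\mbox{for all } M\le\sigma(i).
\end{equation}

\subsection{Elementary row operations}

The procedure below is the Triangularizer of \cite{DFR}, with the order of the states chosen as it runs.

\medskip\noindent
{\bf Indexer} (for bandit $k$).
\begin{enumerate}
\item Set $U=N_k$. While $U$ is nonempty, do Steps 2 and 3.
\item For $i\in U$, put $a(i)=\sum_{j\in U}q(i,j)$. Among the states in $U$ having $a(i)<1$, select a state $i$ that maximizes $r(i)/[1-a(i)]$. Remove $i$ from $U$.
\item Record the \emph{finalized} data $\tlr(i)=r(i)/[1-q(i,i)]$ and $\tlq(i,j)=q(i,j)/[1-q(i,i)]$ for $j\in U$. Then, for all $j,l\in U$, add $q(j,i)\tlr(i)$ to $r(j)$ and add $q(j,i)\tlq(i,l)$ to $q(j,l)$.
\end{enumerate}

The Indexer uses $O(|N_k|^3)$ arithmetic operations. Put $\tlq(i,j)=0$ unless $j$ is removed after $i$, and put $\tla(i)=\sum_{j\in N_k}\tlq(i,j)$.

\begin{prop}\label{indexer}
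Step 2 always finds a state, and the states are removed in order of nonincreasing index. Each state $i$ has $\tla(i)<1$ and $\tlr(i)=[1-\tla(i)]\,u(\sigma(i))$. Moreover,
\begin{equation}\label{final}
\phi(i,M)=\tlr(i)+\sum_{j}\tlq(i,j)\,\phi(j,M)\qquad\mbox{for all }M\le\sigma(i).
\end{equation}
\end{prop}

\begin{proof}
Let $M^*$ be the largest index in $U$, and assume inductively that each removed state has index at least $M^*$. For $M\le M^*$, the removed states satisfy the linear equations (\ref{play}). Step 3 has eliminated them from the remaining equations. So (\ref{retire}) holds on $U$ with the current data and with sums over $U$. The current matrix on $U$ is nonnegative and transient \cite[Proposition 3.1]{DFR}, so this reduced system has a unique solution.

Since $\phi(\cdot,M^*)=u(M^*)$ on $U$, the inequalities
\begin{equation}\label{stop}
r(i)+a(i)\,u(M)\le u(M)\qquad(i\in U)
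\end{equation}
hold at $M=M^*$. Those having $a(i)\ge1$ persist as $M$ decreases. If all of the others were strict, (\ref{stop}) would hold for some $M<M^*$. The constant $u(M)$ would then solve the reduced system, contrary to the definition of $M^*$. Thus Step 2 finds a state $i$, and its ratio is $u(M^*)$.

For $M<M^*$, this state has $\phi(i,M)\ge r(i)+a(i)u(M)>u(M)$. So $\sigma(i)=M^*$. Solving its equation for $\phi(i,M)$ gives (\ref{final}). Finally, $1-\tla(i)=[1-a(i)]/[1-q(i,i)]$ is positive, and $\tlr(i)/[1-\tla(i)]=r(i)/[1-a(i)]$.
\end{proof}

\subsection{The equivalent payoff}

Proposition \ref{indexer} shows that the finalized rates define a Markov chain. From state $i$ it moves to $j$ with probability $\tlq(i,j)$, and it halts with probability $1-\tla(i)$. The \emph{equivalent payoff} $\kappa(i)$ is the index of the state at which this chain halts when it starts at $i$. Clearly $\kappa(i)\le\sigma(i)$.

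\begin{prop}\label{kappa}
For each state $i$ and each $M$, \ $\phi(i,M)=\E\,u(\max\{\kappa(i),M\})$.
\end{prop}

\begin{proof}
Use induction in reverse order of removal. For $M\ge\sigma(i)$, both sides equal $u(M)$. For $M<\sigma(i)$, both sides equal $[1-\tla(i)]u(\sigma(i))+\sum_j\tlq(i,j)\phi(j,M)$.
\end{proof}

\subsection{Illustration}

Consider a box that costs $c>0$ to open and holds a random prize $v$. Its index solves $\CE((v-\sigma)^+)=c$. Its equivalent payoff takes each value $t<\sigma$ with probability $e^{\lm c}\Pr(v=t)$, and it equals $\sigma$ otherwise. So a risk averter inflates the probability of each disappointing outcome by the same factor. When $\lm=0$, this is the capped value $\min\{v,\sigma\}$ of \cite{KWW}.

\section{Optimization}

At a position $(S,s)$, let $\sigma$ denote the vector of the indices $\sigma(s_k)$ of the open bandits. Let $\kappa$ denote the vector of their equivalent payoffs $\kappa(s_k)$, taken to be independent. An \emph{index rule} is any policy that acts as follows at each position.

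\medskip\noindent
{\bf Index rule.} Find a best superset $T$ of $S$ at $\sigma$. If $T=S$, stop. Otherwise, play any bandit in $T\setminus S$.

\medskip
The main result of this paper is:

\begin{prop}\label{main}
For every valuation, no policy that starts at $(S,s)$ has expected utility above
\begin{equation}\label{value}
\Phi(S,s)=\E\,u\big(G_S(\kappa)\big).
\end{equation}
If the valuation has the substitutes property, every index rule attains this bound.
\end{prop}

\begin{proof}
The conditions of Proposition \ref{verify} will be checked. Since $G_S(\kappa)\ge g(S)$, the inequality for stopping holds. If $S$ is its own best superset at $\sigma$, then $g(S)\le G_S(\kappa)\le G_S(\sigma)=g(S)$, and that inequality is tight.

Now consider a bandit $k$ that may be played, and put $i=s_k$. Condition on the equivalent payoffs of the other open bandits. Let $B=G_{S\cup\{k\}}(\kappa)$, which is finite. Let $A$ be the maximum of $g(T)+\sum_{l\in T\setminus S}\kappa_l$ over the supersets $T$ of $S$ that omit $k$. Put $M=A-B$ if $A$ is finite, and let $M$ be the smallest index in $N_k$ otherwise. Neither $B$ nor $M$ depends on the state of bandit $k$, and
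\[
G_S(\kappa)=\max\{A,\,B+\kappa_k\}=B+\max\{M,\kappa_k\}.
\]
Proposition \ref{kappa} and (\ref{shift}) now give, in the notation of (\ref{local}),
\begin{equation}\label{mix}
\Phi_j=\E\,[\,B\oplus\phi(j,M)\,]\qquad\mbox{for each }j\in N_k .
\end{equation}
Equation (\ref{mix}) also holds for $j=0$, because $\Phi_0=\E\,u(B)$ and $\phi(0,M)=0$. The maps $v\mapsto x\oplus v$ are affine and commute with each other. Hence
\[
h(S,s,k,\Phi)=\E\Big[B\oplus\sum_{j\in N_k\cup\{0\}}p(i,j)\,[x(i,j)\oplus\phi(j,M)]\Big]
=\E\,[\,B\oplus\bar\phi(i,M)\,].
\]
Since $\bar\phi\le\phi$, this is at most $\Phi_i=\Phi(S,s)$. The upper bound follows.

Finally, suppose the substitutes property holds and $k$ lies in a best superset of $S$ at $\sigma$. Each $\kappa_l$ is at most $\sigma_l$. So $k$ still lies in a best superset when the weights of the other bandits are lowered to their equivalent payoffs. This says that $B+\sigma(i)\ge A$. Thus $M\le\sigma(i)$ with probability one, and (\ref{play}) shows that the inequality for playing $k$ is tight.
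\end{proof}

\subsection{Some consequences}

When one bandit is to be completed, the index rule plays a bandit of largest index. Under the present hypotheses, this proves the index theorem of \cite{DPR,DFR} with no interchange argument.

For a matroid, consider the rule that plays a bandit of largest index among those not spanned by the completed ones. For every $m$, it is an index rule for the problem of completing an independent set of size $m$. Take $x\equiv-1$ and $\lm=\ln c$ with $0<c<1$, and let $\tau_m$ be the time at which the completed set reaches rank $m$. The rule then maximizes $\E\,c^{\tau_m}$ for all $m$ at once. So it solves the discounted problem in which income accrues at any rate that is nondecreasing in the rank.

For $\lm>0$, the Gibbs variational formula states that $\CE(X)=\inf_Q\{\E_QX+\lm^{-1}D(Q\|P)\}$, where $P$ is the true law and $D$ is relative entropy. Index rules are therefore optimal against an adversary who, at this price, may distort the bandits and correlate them with each other.

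\section{The need for substitutes}

Fix $g$ and $\lm$. A rule is \emph{index-based} if its choice of action, possibly random, depends on the bandits only through the history of plays, indices and completions.

\begin{prop}\label{converse}
Some index-based rule is optimal for all bandits if and only if $g$ has the substitutes property.
\end{prop}

\begin{proof}
Sufficiency is Proposition \ref{main}. Suppose the property fails. Lowering one weight at a time, we find bandits $k\ne l$ and a vector $y$ such that $k$ is in a best set at $y$ but in none after $y_l$ is lowered to $y_l'$. For $I\subseteq\{k,l\}$, let $c_I$ be the maximum of $g(T)+\sum_{j\in T\setminus\{k,l\}}y_j$ over the sets $T$ having $T\cap\{k,l\}=I$. Then
\begin{align*}
y_k+\max\{c_k,\,c_{kl}+y_l\}&\ge\max\{c_\emptyset,\,c_l+y_l\},\\
y_k+\max\{c_k,\,c_{kl}+y'_l\}&<\max\{c_\emptyset,\,c_l+y'_l\}.
\end{align*}
The second inequality shows that the term $c_k$ cannot account for the first. So $c_{kl}$ is finite and $c_{kl}+y_k\ge c_l$. The right side of the second inequality must then be $c_\emptyset$, so $c_\emptyset>c_k+y_k$. Adding gives $c_\emptyset+c_{kl}>c_k+c_l$. Hence $y_k$ and $y_l$ can be chosen anew so that
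\[
c_k+y_k<c_\emptyset,\qquad c_l+y_l<c_\emptyset,\qquad c_{kl}+y_k+y_l>c_\emptyset .
\]
Choose $D>c_{kl}+y_k+y_l-c_\emptyset$.

Consider this instance. Each bandit $j\notin\{k,l\}$ completes in one play with payoff $y_j$. The first play of $k$ is free and reveals, with equal probabilities, that its completing play will earn $y_k$ or $y_k-D$. The first play of $l$ earns $-1$, and its completing play earns $y_l+1$. The initial indices form the vector $y$.

Let $Y$ be $y$ with its $k$th entry replaced by the realized payoff of bandit $k$. Every policy has $X\le G(Y)$, and playing $k$ first attains $G(Y)$ surely. A policy that stops without playing $k$ or $l$ falls short when $Y_k=y_k$. A policy that plays $l$ before $k$ falls short when $Y_k=y_k-D$, since no best set then contains $l$. So an optimal policy must play $k$, and must do so before it plays $l$.

In a second instance, exchange the forms of bandits $k$ and $l$, keeping their indices. An optimal policy must now play $l$ before $k$. An index-based rule behaves identically in the two instances until one of these bandits is played, so it fails in at least one of them.
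\end{proof}

\section{Policy evaluation}

Let $g$ have the substitutes property, and let $\lm\ne0$. By (\ref{value}), the optimal certainty equivalent is $-\lm^{-1}\ln Z$, where
\[
Z=\E\,e^{-\lm G(\kappa)} .
\]
A relative error of $\varepsilon$ in $Z$ is thus an additive error of order $\varepsilon/|\lm|$ in the certainty equivalent.

\subsection{Completing $m$ bandits}

Suppose $g$ is $0$ on the sets of size $m$ and $-\infty$ elsewhere. Let $\pi(i)$ be the probability that the finalized chain of state $i$'s bandit halts at $i$. Order all states by index, breaking ties in a fixed way. Conditioning on the $m$th highest halting state shows that $Z$ is the coefficient of $z^{m-1}$ in
\[
\sum_k\sum_{i\in N_k}\pi(i)e^{-\lm\sigma(i)}\prod_{l\ne k}\Big[\sum_{j\in N_l,\ j\prec i}\pi(j)+z\sum_{j\in N_l,\ j\succ i}\pi(j)e^{-\lm\sigma(j)}\Big].
\]
This can be computed in polynomial time. For $m=1$, the brackets are those of the Evaluator in \cite{DFR}.

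\subsection{General valuations}

Assume that the numbers $p(i,j)$ and $e^{-\lm x(i,j)}$ are rational and that one feasible set is given. Assume also that feasibility of $T$ and the rational number $e^{-\lm g(T)}$ can be computed in polynomial time. Two published results will be used.
\begin{itemize}
\item[(i)] If $\omega$ is a valuated matroid of rank $R$, then $\sum_Be^{\omega(B)}\prod_{e\in B}z_e$ is Lorentzian, equivalently strongly log-concave \cite{BH}. For the distribution $\mu(B)\propto e^{\omega(B)}$, the down-up walk started at $B_0$ is therefore within $\varepsilon$ of $\mu$ after $R\ln(1/(\varepsilon\mu(B_0)))$ steps \cite{ALOV}.
\item[(ii)] Fix rationals $Q>2$ and $\gamma>0$. Approximating $\sum_{A\subseteq E}Q^{c(A)}\gamma^{|A|}$ for a graph $(V,E)$, where $c(A)$ counts the components of $(V,A)$, is \#BIS-hard \cite{GoJ}. That is, it is at least as hard as approximately counting the independent sets of a bipartite graph.
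\end{itemize}

\begin{prop}\label{eval}
For $\lm<0$, there is a fully polynomial randomized approximation scheme for $Z$. For each rational $e^\lm>2$, approximating $Z$ is \#BIS-hard, even when the feasible sets are the forests of a graph.
\end{prop}

\begin{proof}
Let $\lm<0$, and let $t_{k0}<t_{k1}<\cdots$ be the values of $\kappa_k$. Let $E$ be the set of the $n$ pairs $(k,j)$ having $j\ge1$. Include $(k,j)$ in a random set $A$ with probability $\theta_{kj}=\Pr(\kappa_k=t_{kj})/\Pr(\kappa_k\le t_{kj})$, independently. Let $y_k(A)$ be the largest of $t_{k0}$ and the numbers $t_{kj}$ having $(k,j)\in A$. Then $y(A)$ has the law of $\kappa$.

The number $G(y(A))$ is the best value obtainable by choosing a set $T$ and matching each $k\in T$ to $(k,0)$ or to a pair $(k,j)\in A$, with weight $t_{kj}$. So $A\mapsto G(y(A))$ arises from $g$ by induction through a weighted bipartite graph, convolution with the zero function, and contraction of the pairs $(k,0)$. These operations preserve M$^\natural$-concavity \cite{Mur}. Hence $Z=\sum_Ae^{\nu(A)}$, where $\nu(A)=-\lm G(y(A))+\ln\Pr(A)$ is finite and M$^\natural$-concave.

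Add $2R$ dummy elements to $E$, where $R\ge n^2/\varepsilon$. On the $R$-element subsets of the enlarged set, put $\omega(B)=\nu(B\cap E)$. This is the M-concave lifting of $\nu$ with its extra coordinate split into dummies, so it is a valuated matroid. Also,
\[
\sum_Be^{\omega(B)}=\sum_A\binom{2R}{R-|A|}e^{\nu(A)},\qquad
1-\frac{|A|^2}{R}\le\binom{2R}{R-|A|}\Big/\binom{2R}{R}\le1 .
\]
So it suffices to approximate $\sum_Be^{\omega(B)}$. By (i), one can sample in polynomial time from $\mu$, and likewise after conditioning any elements in or out. The reduction of counting to sampling \cite{JVV} completes the scheme.

For the second claim, give each edge of a graph a bandit. Its first play is free and reveals, with equal probabilities, that its completing play will earn $1$ or $0$. Let $g$ be $0$ on forests. The equivalent payoffs are fair bits. If $A$ is the set of edges whose bit is $1$, then $G(\kappa)=|V|-c(A)$. With $Q=e^\lm$, this gives $Z=2^{-|E|}Q^{-|V|}\sum_AQ^{c(A)}$, and (ii) applies.
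\end{proof}

\section{Two types of reward}

An index rule may play any open member of a best set. This freedom solves a problem that has two criteria.

Suppose each bandit is a test that ends with a verdict, \emph{yes} or \emph{no}, and that both verdicts can be reached from each of its undecided states. Play ends with the decision \emph{yes} once $m$ verdicts are yes, and with the decision \emph{no} once $K-m+1$ verdicts are no. Each decision $w$ has its own nonnegative transition costs, with total $C_w$, and its own utility $u_w$, with coefficient $\lm_w$. The two criteria are
\[
V_w=\E\,[\,u_w(-C_w);\mbox{ the decision is }w\,],\qquad w\in\{\mbox{yes},\mbox{no}\}.
\]
When the costs and utilities coincide, $V_{\rm yes}+V_{\rm no}$ is the expected utility of the cost of reaching a decision. Assume that each type satisfies Hypothesis T. Assume also that, when one test is run to its end from any undecided state,
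\begin{equation}\label{small}
\E\,[\,e^{\lm_wC_w};\mbox{ the verdict is not }w\,]<1 .
\end{equation}
Both assumptions hold automatically if $\lm_w\le0$, and they hold for all small positive $\lm_w$.

Define the \emph{$w$-index} by treating verdict $w$ as completion and the opposite verdict as a state whose play completes the bandit with payoff $-L$. That state has index $-L$. By (\ref{small}), for large $L$ it is strictly better to run a test to completion than to retire with $-L$. Fix such an $L$, so that every undecided state has $w$-index above $-L$.

\medskip\noindent
{\bf Two-index rule.} Suppose there are $n_1$ yes verdicts and $n_0$ no verdicts, and no decision has been reached. List the $m-n_1$ undecided tests of highest yes-index and the $K-m+1-n_0$ undecided tests of highest no-index. Play a test that is on both lists.

\begin{prop}\label{committee}
The two-index rule is well defined, and it maximizes $V_{\rm yes}$ and $V_{\rm no}$ simultaneously.
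\end{prop}

\begin{proof}
There are $K-n_1-n_0$ undecided tests, and the lengths of the lists add up to one more than that. So the lists intersect.

Consider the auxiliary problem of completing $m$ of the bandits that define the yes-index. Extend any testing policy to that problem as follows: after the decision no, run every remaining test to its verdict, and then pay $L$ for each missing completion. Imagine that the trajectories of all tests are drawn in advance. Neither the event that the decision is no nor the total payoff on that event depends on the policy. So the expected utility of the extended policy equals $V_{\rm yes}$ plus a constant.

Before a decision is reached, the first list and the completed bandits form a best superset in the auxiliary problem. After the decision no, fewer undecided tests remain than completions are missing, so each of them lies in every best superset. The extension of the two-index rule is therefore an index rule. By Proposition \ref{main}, it maximizes $V_{\rm yes}$. The argument for $V_{\rm no}$ is symmetric.
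\end{proof}

For one-step tests and linear utility, this is the classical rule for $k$-out-of-$n$ systems, and the idea of intersecting two lists comes from that literature; see Ben-Dov \cite{BD}. For the majority of three identical diffusions, Jacka, Warren and Windridge \cite{JWW} showed that running the middle one is optimal. Proposition \ref{committee} allows any number of different finite chains and any threshold.

\section{Other valuations}

The upper bound in Proposition \ref{main} holds for every valuation. It is now paired with greedy algorithms, as was done for linear utility in \cite{Sin,GJSS}.

A \emph{greedy selector} assigns to each $y\in\mathbb R^K$ an ordered list $A(y)$ of bandits that form a feasible set. It must satisfy two conditions whenever $y'\le y$. If $y'$ agrees with $y$ on the first $t$ entries of $A(y)$, then $A(y')$ begins with those entries. If $y'$ agrees with $y$ on all of $A(y)$, then $A(y')=A(y)$. Put $H(y)=g(A(y))+\sum_{k\in A(y)}y_k$.

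A \emph{run} from state $i$ consists of playing its bandit until it is completed or reaches a state that the Indexer removes after $i$. If $W$ is the payoff of the run, the row operations give $\tlr(i)=\E\,u(W)$ and $\tlq(i,j)=\E[e^{-\lm W};\mbox{ the run ends at }j]$.

\medskip\noindent
{\bf Greedy rule.} Let $y$ be the vector of initial indices. While $A(y)$ has an open entry, give its first open entry $k$ a run. If that run ends at a state $j\ne0$, replace $y_k$ by $\sigma(j)$. Stop when $A(y)$ has no open entry.

\begin{prop}\label{greedy}
The greedy rule has expected utility $\E\,u(H(\kappa))$. Suppose that $H\ge\alpha G$, where $\alpha>0$ and $\lm(1-\alpha)\ge0$. Then its certainty equivalent is at least $\alpha$ times the optimal one.
\end{prop}

\begin{proof}
The vector $y$ never increases, and it stays fixed on completed bandits. So $S$ is always an initial segment of $A(y)$. Between runs, put $Y_l=y_l$ for $l\in S$ and $Y_l=\kappa(s_l)\le y_l$ for $l\notin S$, and define
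\[
\Psi=\E\,u\Big(g(A(Y))+\sum_{l\in A(Y)\setminus S}Y_l\Big).
\]
Initially $\Psi=\E\,u(H(\kappa))$. When the rule stops, $\Psi=u(g(S))$.

Consider a run of bandit $k$ from state $i$. Condition on the other entries of $Y$, and let $f(t)$ be the integrand when $Y_k=t$. If $t=\sigma(i)$, the list $A(Y)$ contains $k$. So $f(\sigma(i))=u(B+\sigma(i))$, where $u(B)$ is the integrand after $k$ is completed. Making the run and then receiving the new value of $\Psi$ has conditional expected utility
\[
c+\sum_j\tlq(i,j)\,\E f(\kappa(j)),\qquad\mbox{where }\ c=\tlr(i)+\E[e^{-\lm W};\mbox{ completion}]\,u(B).
\]
To identify $c$, replace each $\E f(\kappa(j))$ by $u(B+\sigma(i))$. By (\ref{shift}) and Proposition \ref{indexer}, the expected utility becomes $B\oplus[\tlr(i)+\tla(i)u(\sigma(i))]=u(B+\sigma(i))$. Hence $c=[1-\tla(i)]f(\sigma(i))$, and the displayed utility equals $\E f(\kappa(i))$.

So $\Psi$ satisfies the policy evaluation equation from one run to the next. The tail bound in the proof of Proposition \ref{verify} gives the first claim. For the second, Jensen's inequality gives $\CE(H(\kappa))\ge\CE(\alpha G(\kappa))\ge\alpha\,\CE(G(\kappa))$ when $\lm(1-\alpha)\ge0$. Proposition \ref{main} completes the proof.
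\end{proof}

For example, let $g$ be $0$ on the common independent sets of $d$ matroids. Scanning the elements of positive weight in decreasing order, with ties broken in a fixed way, is a greedy selector with $\alpha=1/d$ \cite{KH}. A risk averter therefore obtains at least $1/d$ of the optimal certainty equivalent, and at least half of it for bipartite matchings.

\section{Relaxing Hypothesis F}

Without Hypothesis F, it may be strictly better to play a state than to retire, no matter how large $M$ is. Such a state is given the index $+\infty$.

\begin{prop}
Suppose that Hypothesis T holds, that $\lm\ge0$, and that $g$ has the substitutes property. Discard the bandits that lie in no feasible set, and start with $S=\emptyset$. It is optimal to play a bandit of infinite index whenever there is one, and to follow an index rule otherwise.
\end{prop}

\begin{proof}
Consider the last affine piece of $\phi(i,M)$ as a function of $u(M)$. If $\lm=0$, its slope is at most $1$ and it dominates $M$, so its slope is $1$. If $\lm>0$, then $u(M)\le\phi(i,M)<1/\lm$, so it passes through $(1/\lm,1/\lm)$ with slope in $(0,1]$. In both cases it equals $u(b(i)+M)$ for some $b(i)\ge0$, and the index is infinite exactly when $b(i)>0$. Such a state has $p(i,0)=0$, since otherwise $\bar\phi(i,M)<u(M)$ for large $M$.

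The slope of $\phi(i,M)$ in $u(M)$ rises from $0$ to $e^{-\lm b(i)}$. Define $\Pr(\kappa(i)\le M)$ to be $e^{\lm b(i)}$ times the right-hand slope. Then
\[
\phi(i,M)=\E\,u\big(b(i)+\max\{\kappa(i),M\}\big),
\]
because both sides have the same slopes and agree for large $M$. Also, $\kappa(i)\le\sigma(i)$.

Put $\Phi(S,s)=\E\,u\big(\sum_{l\notin S}b(s_l)+G_S(\kappa)\big)$. In the proof of Proposition \ref{main}, add the other open bandits' terms $b(s_l)$ to both $A$ and $B$. When $A=-\infty$, take $M$ below all indices and equivalent payoffs. Equation (\ref{mix}) and the upper bound are unchanged. Playing a state of infinite index is tight, since (\ref{play}) holds there for every $M$. When no open bandit has infinite index, the actions of an index rule are tight as before.

It remains to check that the prescribed plays are allowed. A play at a state of infinite index never completes a bandit. So $S$ stays empty until all current indices are finite. After that, an infinite index can arise only for the bandit that was just played, with $S$ unchanged, and that bandit may be played again.
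\end{proof}

\end{document}
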